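# An Exact Large-Degree Gain Threshold for Mean-Square Consensus of Integrating SISO Agents with Asymmetric Bernoulli Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable tests for multi-agent systems with packet loss usually require both directions of a link to have the same transmission probability. This paper removes that requirement for identical single-input single-output (SISO) agents with one integrator and otherwise stable dynamics. The nominal graph is connected and undirected, losses are independent over time and between pairs of agents, and the probabilities are arbitrary in $[\rho_l,\rho_u]$ with $0<\rho_l<\rho_u\le1$. The coupling gain is $g/D$, where $D$ bounds the expected number of packets an agent receives per step. We show that stability of a single agent on an explicit convex set gives the exact threshold for $g$ at large $D$. Below the threshold, networks of every size reach mean-square consensus. Above it, some network with $O(D^2\log D)$ agents does not. The set is strictly larger than the ellipse governing the expected dynamics if and only if $\rho_u/\rho_l<3+2\sqrt2$, and it does not shrink to a real interval as $\rho_u/\rho_l\to1$. For stable agents, the ellipse itself gives the threshold and a per-agent $\mathcal H_2$ bound that is independent of the graph.

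## I. Introduction

A method for analysing multi-agent systems (MASs) is useful in large networks only if its cost grows slowly with the number of agents. For identical linear agents and reliable links, modal decomposition achieves this: stability is decided by one agent-sized system per Laplacian eigenvalue [1], [2]. If the eigenvalues are known to lie in some set, one computation on that set covers networks of all sizes.

Packet loss makes the Laplacian random. Its fluctuation acts as multiplicative noise, which can be analysed by mean-square small-gain theorems [3], [4], but these involve the transfer matrix of the whole network. Smaller conditions have been obtained under further assumptions on the channels, see, e.g., [5]–[7]. Hespe and Werner [8] treat heterogeneous transmission probabilities that are only known to lie in an interval, together with some correlation in time. Their conditions are sufficient, and they require equal probabilities in the two directions of every link.

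Wireless links need not have this symmetry, since the two receivers experience different interference. Independent loss in the two directions has been studied for first-order averaging [9]. In deterministic networks, asymmetric weights are known to cause exponential amplification and size-dependent instability [10], [11]. The eigenvalues of an asymmetric expected Laplacian are also understood: Uhl and Seifert [12] conjectured that bounded asymmetry confines the spectrum of a Markov generator to an ellipse, and Kolchinsky, Ohga and Ito [13] recently gave a proof. Eigenvalues, however, only govern the expected trajectories. The matrix is non-normal, and its numerical range in the stationary inner product can leave the ellipse [14].

One might still expect the ellipse to be decisive when agents have many neighbours, because the noise then averages out. This paper shows that this is false for consensus and identifies the set that replaces the ellipse.

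Section II describes the model. Section III provides two lemmata on the expected Laplacian, from which Section IV derives the test and its converse. Section V evaluates an example, and Section VI concludes.

### A. Contribution

For SISO agents with one integrator and loss that is independent in time (Assumptions 1 to 3), we give a condition for mean-square consensus that

1. allows heterogeneous and direction-dependent transmission probabilities,
2. involves a single agent, and neither the graph nor its size, and
3. yields the exact threshold of the normalized gain in the limit of large expected degree.

The main result is Theorem 6. Theorem 7 is its counterpart for stable agents.

### B. Notation and Definitions

A matrix is Schur if its eigenvalues lie in the open unit disc. The unit vectors are $e_l$, and $\mathbf 1$ is the vector of ones. For a random signal, $\|y\|^2:=\sum_{k\ge0}\mathbb E|y_k|^2$, and $\|y\|_T^2$ is the same sum over $k\le T$. We write $\langle F\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}F\,d\omega$. For a transfer function $r$, $\|r\|^2$ is the energy of its impulse response. When finite, it equals $\langle|r(e^{\mathrm i\omega})|^2\rangle$.

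The support function of a compact set $S\subset\mathbb C$ is $\varphi\mapsto\max_{\zeta\in S}\operatorname{Re}(e^{-\mathrm i\varphi}\zeta)$. The relations $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the agent model, $g$, $\rho_l$ and $\rho_u$.

## II. Multi-Agent Systems with Asymmetric Packet Loss

### A. Agent and Network Model

Consider $N\ge2$ agents on a connected undirected graph with neighbourhoods $\mathcal N_i$. Each agent has a scalar input and output and obeys

$$
\begin{aligned}
x^i_{k+1}&=Ax^i_k+Bu^i_k,\qquad y^i_k=Cx^i_k,\\
u^i_k&=w^i_k+\frac gD\sum_{j\in\mathcal N_i}\theta^{ij}_k\,(y^j_k-y^i_k).
\end{aligned}\tag{1}
$$

Here $g>0$, $w$ is a disturbance, and $\theta^{ij}_k\in\{0,1\}$ indicates that agent $i$ receives the packet of agent $j$. Let $h(z):=C(zI-A)^{-1}B$.

**Assumption 1.** The matrix $A$ has a simple eigenvalue at $1$, and its other eigenvalues lie in the open unit disc. The residue $h_0$ of $h$ at $1$ is positive.

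**Assumption 2.** The pairs $(\theta^{ij}_k,\theta^{ji}_k)$, one for each undirected link and each time, are mutually independent, and their laws do not depend on $k$.

The two directions of one link may be dependent. We write $p^{ij}:=\mathbb E\,\theta_k^{ij}$ and fix constants $0<\rho_l<\rho_u\le1$.

**Assumption 3.** All $p^{ij}$ lie in $[\rho_l,\rho_u]$, and $\sum_{j\in\mathcal N_i}p^{ij}\le D$ for every $i$.

A graph with a loss process satisfying Assumptions 2 and 3 is called a *$D$-admissible network*.

**Definition 1 (Mean-Square Consensus).** The MAS reaches mean-square consensus if, for $w=0$ and every initial state, $\mathbb E|x^i_k-x^j_k|^2\to0$ for all $i,j$.

The second moments of the differences $x^i-x^j$ follow a time-invariant linear recursion. Hence this convergence is always exponential, and it is equivalent to $\|x^i-x^j\|<\infty$ for all $i,j$ and all initial states.

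### B. Packet Loss as Feedback Noise

Define $P_{ij}:=p^{ij}/D$ for $j\in\mathcal N_i$, set the other off-diagonal entries to zero, and choose the diagonal such that $P\mathbf 1=\mathbf 1$. The expected Laplacian is $D(I-P)$. The matrix $P$ is stochastic and irreducible, with a positive stationary distribution $\pi$. Moreover,

$$
P_{ij}\le e^{2a}P_{ji},\qquad a:=\tfrac12\ln\frac{\rho_u}{\rho_l},\qquad \tau:=\tanh a=\frac{\rho_u-\rho_l}{\rho_u+\rho_l}.\tag{2}
$$

The input in (1) is $u=w-g(I-P)y+g\nu$, where

$$
\nu^i_k:=\frac1D\sum_{j\in\mathcal N_i}(\theta^{ij}_k-p^{ij})(y^j_k-y^i_k).
$$

Setting $\nu=0$ gives the *expected system*, whose output is $\bar y=\mathbb Ey$ for deterministic $x_0$ and $w$. Its eigenvalues are those of $A-g(1-\lambda)BC$, where $\lambda$ runs through the eigenvalues of $P$. The disagreement dynamics omit the simple eigenvalue $\lambda=1$. The transfer matrix from $\nu$ to $y$ is

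$$
R(z)=\big(\zeta(z)I-P\big)^{-1},\qquad \zeta(z):=1+\frac1{g\,h(z)}.
$$

We use the energy balance that underlies mean-square small-gain theory [3], [4].

**Lemma 1.** *On a $D$-admissible network with deterministic $x_0$ and $w$, every $f\in\mathbb R^N$ and $T\le\infty$ satisfy*

$$
\|\nu^i\|_T^2=\sum_{j\in\mathcal N_i}\frac{p^{ij}(1-p^{ij})}{D^2}\|y^i-y^j\|_T^2\le\frac1D\sum_jP_{ij}\|y^i-y^j\|_T^2,\tag{3}
$$

$$
\|f^\top y\|_T^2\le\|f^\top\bar y\|^2+2\sum_l\|f^\top Re_l\|^2\,\|\nu^l\|_T^2.\tag{4}
$$

*If the two directions of every link are independent and $T=\infty$, then (4) is an equality with the factor $2$ replaced by $1$.*

*Proof.* The variables $\theta_k^{ij}$, $j\in\mathcal N_i$, are independent of each other and of $y_k$, which gives (3). With the impulse response $R_k$, we have $y_k=\bar y_k+\sum_{t<k}R_{k-t}\nu_t$. The terms are uncorrelated because $\nu_t$ has zero mean given the past. The conditional covariance of $\nu_t$ is a sum of positive semidefinite $2\times2$ blocks, one per link. Each block is at most twice its diagonal part, and it is diagonal if the directions are independent. Summing over $k$ completes the proof. ∎

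### C. Critical Gains

Let $S$ be a compact convex subset of the closed unit disc that contains $[-1,1]$.

**Definition 2 (Critical Gain).** The number $g^*(S)$ is the supremum of all $g>0$ such that

$$
A-g(1-\lambda)BC\ \text{ is Schur for all }\lambda\in S\setminus\{1\}.\tag{5}
$$

The sets $g(1-S)$ increase with $g$, so (5) holds for every $g<g^*(S)$.

Suppose that $A$ is Schur or satisfies Assumption 1. For $\kappa\neq0$, a point $z$ with $|z|\ge1$ is an eigenvalue of $A-\kappa BC$ exactly when $h(z)=-1/\kappa$. This matrix is Schur for small $\kappa>0$, and $S\setminus\{1\}$ is connected. Therefore (5) holds if and only if the curve $\zeta(e^{\mathrm i\omega})$ avoids $S\setminus\{1\}$. In particular $g^*(S)>0$, since $|\zeta|>1$ wherever $h$ is finite and $1+2g\operatorname{Re}h>0$, and $\operatorname{Re}h$ is bounded on the unit circle.

Increasing $g$ moves each point of the curve towards $1$ along a straight line. Consequently,

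$$
\text{if $S$ is strictly convex and $g>g^*(S)$, the curve $\zeta(e^{\mathrm i\omega})$ enters the interior of $S$.}\tag{6}
$$

## III. Expected Laplacians with Asymmetric Probabilities

For $X\ge a$, let $S_X$ be the filled ellipse centred at $0$ with real and imaginary semi-axes

$$
\frac{\cosh\frac{X+a}2}{\cosh X}\qquad\text{and}\qquad\frac{\sinh\frac{X+a}2}{\cosh X}.
$$

The first member $S_a$ has semi-axes $1$ and $\tau$. It is the ellipse of [12], [13]. The set relevant for mean-square consensus is

$$
\Omega:=\bigcup_{X\ge a}S_X.\tag{7}
$$

Let $H$ be its support function, and define

$$
t=t(\varphi):=1-\frac{\sin^2\varphi}{\cosh^2a},\qquad k_\varphi(X):=\frac{\cosh^2\frac{X+a}2-\sin^2\varphi}{\cosh^2X}.
$$

The support function of $S_X$ is $\sqrt{k_\varphi(X)}$, and $k_\varphi(a)=t$. Convexity of $\cosh^2$ gives

$$
\cosh^2\!\big(tW+(1-t)a'\big)-\sin^2\varphi\le t\cosh^2W\qquad(W\in\mathbb R,\ |a'|\le a).\tag{8}
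$$

**Lemma 2.** *The set $\Omega$ is compact and strictly convex, and*

$$
H(\varphi)^2=\begin{cases}t&\text{if }t\ge\frac12,\\ \max_{X\ge0}k_\varphi(X)>t&\text{if }t<\frac12.\end{cases}
$$

*It equals $S_a$ if and only if $\rho_u/\rho_l\ge3+2\sqrt2$. For every $a>0$, it contains $\pm\mathrm i/\sqrt8$.*

*Proof.* Let $t\ge\frac12$ and $X>a$. Then $\frac{X+a}2=tW+(1-t)a$ for some $W\in(a,X]$. Inequality (8) is strict if $t<1$, and $W<X$ if $t=1$. Hence $k_\varphi(X)<t$.

Let $t<\frac12$, which implies $\cos2\varphi<0$. With $\xi=1/\cosh X$ and $X\ge0$,

$$
2k_\varphi(X)=\xi\cosh a+\xi\sqrt{1-\xi^2}\,\sinh a+\xi^2\cos2\varphi .
$$

This is strictly concave in $\xi\in[0,1]$ and vanishes at $\xi=0$. Since $k_\varphi(a)>0$ and $k_\varphi'(a)=(1-2t)\tau>0$, the function $k_\varphi$ has a unique maximizer on $[0,\infty)$, which exceeds $a$. This proves the formula for $H$.

The ellipses vary continuously and shrink to $0$ as $X\to\infty$, so $\Omega$ is compact. In both cases above, a supporting line touches exactly one ellipse, in exactly one point. Thus the convex hull of $\Omega$ is strictly convex and its boundary lies in $\Omega$. Being star-shaped about $0$, $\Omega$ equals its hull.

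Next, $\Omega=S_a$ exactly when $\min_\varphi t=\tau^2\ge\frac12$, which is the stated bound on $\rho_u/\rho_l$. Finally, either $\tau\ge1/\sqrt2$, or $H(\pi/2)\ge\max_{X\ge0}\sinh(X/2)/\cosh X=1/\sqrt8$. In both cases one of the ellipses contains $\pm\mathrm i/\sqrt8$. ∎

To bound the resolvent of $P$, we test it against $|x|^{q-2}\bar x$, as is classical for symmetric Markov semigroups [15]. Here the exponent depends on the direction $\varphi$. Set

$$
q(\varphi):=\frac2{2-\max\{t,\frac12\}}\in[\tfrac43,2],\qquad\Delta_\varphi(\zeta):=\operatorname{Re}(e^{-\mathrm i\varphi}\zeta)-H(\varphi).
$$

For $\zeta\notin\Omega$, let $\mathcal C(\zeta)$ be the set of pairs $(r,s)\in\mathbb C\times\mathbb R$ with $|r|\le s$ and

$$
\Delta_\varphi(\zeta)\,s^{q(\varphi)}\le|r|^{q(\varphi)-2}\operatorname{Re}(e^{\mathrm i\varphi}r)\qquad\text{whenever }\Delta_\varphi(\zeta)>0.\tag{9}
$$

The right-hand side is read as $0$ if $r=0$. It is at most $s^{q(\varphi)-1}$, so $s\le1/\Delta_\varphi(\zeta)$. Optimizing over $\varphi$ gives $s\le1/\operatorname{dist}(\zeta,\Omega)$.

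**Lemma 3.** *Let $P$ be an irreducible stochastic matrix satisfying (2).*

*i) If $\zeta\notin S_a$, then $\zeta I-P$ is invertible, and every row of its inverse has Euclidean norm at most $1/\operatorname{dist}(\zeta,S_a)$.*

*ii) If $\zeta\notin\Omega$ and $x=(\zeta I-P)^{-1}e_l$, then $r:=x_l$ and $s:=\big(\sum_i\pi_i|x_i|^2/\pi_l\big)^{1/2}$ satisfy $(r,s)\in\mathcal C(\zeta)$.*

*Proof.* For $x\in\mathbb C^N$ with non-zero entries and weights $F_i>0$, consider

$$
\Psi:=\sum_{i,j}F_iP_{ij}\operatorname{Re}\big(e^{-\mathrm i\varphi}x_j/x_i\big).
$$

Below, $F_i$ is a multiple of $|x_i|^q$ with $q>1$, so the bounds on $\Psi$ extend to all $x$ by continuity.

For each pair $(i,j)$ with $P_{ij}>0$, including $i=j$, define

$$
m=\sqrt{F_iF_jP_{ij}P_{ji}},\quad a'=\tfrac12\ln\frac{P_{ij}}{P_{ji}},\quad f=\tfrac12\ln\frac{F_i}{F_j},\quad u=\ln\Big|\frac{x_i}{x_j}\Big|,\quad v=\ln\frac{\pi_i}{\pi_j},
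$$

$$
X=a'-f+v,\qquad Y=a'+f,\qquad Z=a'+f-u,\qquad\psi=\arg(x_j/x_i).
$$

Exchanging $i$ and $j$ preserves $m$ and reverses the signs of the other quantities. We have $me^Y=F_iP_{ij}$ and $me^X=F_j\pi_iP_{ij}/\pi_j$. Summing over the pairs and using $P\mathbf 1=\mathbf 1$ and $\pi^\top P=\pi^\top$ gives

$$
\sum m\cosh Y=\sum m\cosh X=\sum_iF_i.\tag{10}
$$

Symmetrizing $\Psi=\sum me^Z\cos(\psi-\varphi)$ in the same way, we obtain

$$
\Psi=\sum m\,(\cosh Z\cos\psi\cos\varphi+\sinh Z\sin\psi\sin\varphi)\le\sum m\sqrt{\cosh^2Z-\sin^2\varphi}.\tag{11}
$$

*Part i).* Let $\sin\varphi\ne0$ and take $F_i=|x_i|^q$ with $q=2/(1-t)>2$. Then $u=(1-t)f$, so $Z=tY+(1-t)a'$. By (8), (10) and (11), $\Psi\le\sqrt t\sum_iF_i$.

Put $b=(\zeta I-P)x$. Multiply its $i$th entry by $e^{-\mathrm i\varphi}|x_i|^{q-2}\bar x_i$, sum over $i$, and take real parts. Hölder's inequality yields

$$
\big(\operatorname{Re}(e^{-\mathrm i\varphi}\zeta)-\sqrt t\big)\|x\|_{\ell^q}\le\|b\|_{\ell^q}\le\|b\|_{\ell^2}.
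$$

The supremum of the bracket over these $\varphi$ is $\operatorname{dist}(\zeta,S_a)$. Hence $\operatorname{dist}(\zeta,S_a)\max_i|x_i|\le\|b\|_{\ell^2}$ for every $x$, which proves i).

*Part ii).* Take $F_i=(\sqrt{\pi_i}\,|x_i|)^q$ with $q=q(\varphi)$, and let $t'=\max\{t,\frac12\}$. Now $u=(2-t')f-v/2$, which gives

$$
Z=\tfrac12X+(t'-\tfrac12)Y+(1-t')a'.
$$

If $t\ge\frac12$, apply (8) with the convex combination $W=\frac1{2t}X+(1-\frac1{2t})Y$. The square root in (11) is then at most

$$
\sqrt t\,\Big(\tfrac1{2t}\cosh X+\big(1-\tfrac1{2t}\big)\cosh Y\Big).
$$

If $t<\frac12$, then $|Z|\le(|X|+a)/2$, and Lemma 2 bounds the square root by $H(\varphi)\cosh X$. In both cases, (10) gives $\Psi\le H(\varphi)\sum_iF_i$.

Multiplying the $i$th row of $(\zeta I-P)x=e_l$ by $e^{-\mathrm i\varphi}\pi_i^{q/2}|x_i|^{q-2}\bar x_i$, summing, and taking real parts leads to

$$
\Delta_\varphi(\zeta)\sum_iF_i\le\pi_l^{q/2}|r|^{q-2}\operatorname{Re}(e^{\mathrm i\varphi}r).
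$$

Since $q\le2$, we have $\sum_iF_i\ge\pi_l^{q/2}s^q$, and (9) follows. The bound $|r|\le s$ is immediate. ∎

The eigenvalue inclusion contained in part i) is known from [13]. It settles the expected dynamics, whereas the second moments will require the resolvent bounds.

**Corollary 4.** *Let $A$ be Schur or satisfy Assumption 1. If $g<g^*(S_a)$, the expected disagreement dynamics are Schur on every admissible network. If $g>g^*(S_a)$, then for all large $D$ they are unstable on some $D$-admissible network.*

*Proof.* The first claim follows from Lemma 3 i). For the second, (6) and the open mapping theorem give a non-empty open subset of $S_a$ consisting of values $\zeta(z)$ with $|z|>1$. An eigenvalue of $P$ in this subset causes instability.

Arrange $M\ge3$ groups of $n$ agents in a ring. Join adjacent groups completely, with probability $\rho_u$ in one direction and $\rho_l$ in the other. If $\sigma:=n(\rho_u+\rho_l)/D\le1$, the network is admissible, and $P$ has the eigenvalues $1-\sigma(1-\cos\psi-\mathrm i\tau\sin\psi)$, $\psi\in2\pi\mathbb Z/M$. As $n$ varies, these become dense in $S_a$ for large $D$ and $M$. ∎

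## IV. Analysis with Uncertain Asymmetric Probabilities

### A. Robust Consensus

Lemma 3 ii) replaces the unknown network by the three real parameters in $(r,s)$. This leads to a test in which the graph does not appear. We ignore the finitely many frequencies at which $h(e^{\mathrm i\omega})$ is zero or infinite.

**Theorem 5 (Robust Consensus Test).** *Let Assumption 1 hold and $g<g^*(\Omega)$. Then there exist $\mu\ge0$ and an integrable function $K$ such that, with $\zeta=\zeta(e^{\mathrm i\omega})$,*

$$
2\operatorname{Re}(1-\zeta)\,s^2+(2-\mu)\operatorname{Re}r\le K(\omega)\qquad\text{for all }\omega\text{ and }(r,s)\in\mathcal C(\zeta).\tag{12}
$$

*For any such $\mu$ and $K$, every $D$-admissible network with $D>2\langle K\rangle$ reaches mean-square consensus.*

*Proof.* We first show that (12) implies consensus. Fix $l$ and let $x=R(e^{\mathrm i\omega})e_l$, with $r$ and $s$ as in Lemma 3. Stationarity of $\pi$ and $Px=\zeta x-e_l$ give

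$$
\sum_{i,j}\pi_iP_{ij}|x_i-x_j|^2=\pi_l\big(2\operatorname{Re}(1-\zeta)s^2+2\operatorname{Re}r\big)\le\pi_l\big(K(\omega)+\mu\operatorname{Re}r\big).\tag{13}
$$

Split $R=gh\,\mathbf 1\pi^\top+R(I-\mathbf 1\pi^\top)$. The second term is strictly proper, and it is stable by Corollary 4, so its mean over the unit circle vanishes. The same holds for $h-h_0/(z-1)$. Since $\operatorname{Re}\frac1{z-1}=-\frac12$ on the circle, we get $\langle\operatorname{Re}r\rangle=-\pi_lgh_0/2<0$. Integrating (13) therefore yields

$$
\sum_{i,j}\pi_iP_{ij}\|(e_i-e_j)^\top Re_l\|^2\le\pi_l\langle K\rangle.\tag{14}
$$

Let $V_T:=\sum_i\pi_i\|\nu^i\|_T^2$ for finite $T$. By (3), (4) and (14),

$$
V_T\le\frac1D\sum_{i,j}\pi_iP_{ij}\|\bar y^i-\bar y^j\|^2+\frac{2\langle K\rangle}DV_T .
$$

The first term is finite, so $V_T$ is bounded in $T$. The disagreement is thus the state of a Schur system whose input has finite energy, which proves consensus.

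It remains to construct $\mu$ and $K$. Near $\omega=0$,

$$
\zeta(e^{\mathrm i\omega})=1+\mathrm ib_1\omega-b_2\omega^2+O(|\omega|^3),\qquad b_1=\frac1{gh_0},\quad b_2\in\mathbb R.
$$

Choose $g'\in(g,g^*(\Omega))$. The curve for $g'$ has coefficients $(g/g')b_1$ and $(g/g')b_2$, and it lies outside $S_a$ for $\omega\ne0$. Inserting it into the equation of $S_a$ gives

$$
2b_2\le(g/g')\,b_1^2/\tau^2<b_1^2/\tau^2.
$$

Take $\varphi=b_1\omega/\tau^2$. For small $\omega$ we have $H(\varphi)=\sqrt t$, and therefore

$$
\Delta:=\Delta_\varphi(\zeta)=\Big(\frac{b_1^2}{2\tau^2}-b_2\Big)\omega^2+O(|\omega|^3),\qquad q:=q(\varphi)=2-O(\omega^2).
$$

Hence there are $\omega_0,c>0$ such that, for $0<|\omega|\le\omega_0$,

$$
0<\Delta\le1,\qquad\Delta^{-4(2-q)}\le2,\qquad|\operatorname{Re}(1-\zeta)|\le c\Delta,\qquad\varphi^2\le c\Delta .
$$

Consider such an $\omega$ and $(r,s)\in\mathcal C(\zeta)$ with $s>1$. By (9), $|r|\ge\Delta^{1/(q-1)}\ge\Delta^3$ and $s\le1/\Delta$, so $(s/|r|)^{2-q}\le2$. Multiplying (9) by $s^{2-q}$ gives

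$$
\Delta s^2\le2\operatorname{Re}(e^{\mathrm i\varphi}r)\le2\operatorname{Re}r+2|\varphi|s\le2\operatorname{Re}r+\tfrac12\Delta s^2+2c .
$$

It follows that $2\operatorname{Re}(1-\zeta)s^2\le8c\operatorname{Re}r+8c^2$. With $\mu:=2+8c$, the left-hand side of (12) is at most $8c^2$.

For $|\omega|\le\omega_0$ and $s\le1$, it is bounded because $|r|\le1$. For $|\omega|\ge\omega_0$, the curve is compact in the Riemann sphere and avoids $\Omega$. There $|r|\le s\lesssim1/(1+|\zeta|)$, so it is bounded again. A constant $K$ therefore satisfies (12). ∎

*Remark.* If $p^{ij}=p^{ji}$ on all links, every $g<g^*([-1,1])$ gives consensus for large $D$. In that case $P$ is symmetric, and the spectral theorem gives (14) with $\langle K\rangle$ replaced by $\sup_{-1\le\lambda<1}2(1-\lambda)\|(\zeta-\lambda)^{-1}\|^2$. This is finite because $|\zeta(e^{\mathrm i\omega})-\lambda|\gtrsim|\omega|+1-\lambda$.

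### B. Exactness of the Threshold

**Theorem 6 (Exact Gain Threshold).** *Let Assumption 1 hold, let $0<\rho_l<\rho_u\le1$, and let $\Omega$ be given by (7).*

*i) If $g<g^*(\Omega)$, then for all sufficiently large $D$, every $D$-admissible network reaches mean-square consensus.*

*ii) If $g>g^*(\Omega)$, then for all sufficiently large $D$, some $D$-admissible network with $N\lesssim D^2\log D$ agents does not. All losses in this network are mutually independent.*

The network in ii) has two halves that equalize exponentially slowly. Noise entering at their far ends accumulates in the integrators and creates a large disagreement where the halves meet. Packet loss turns this disagreement into broadband noise, and one frequency band of it returns to the far ends with too little attenuation.

*Proof.* Part i) is Theorem 5. We prove ii) in five steps.

*Step 1: Parameters.* By (6), some $\zeta_1=\zeta(e^{\mathrm i\omega_1})$ is interior to $\Omega$. A slightly larger multiple of $\zeta_1$ lies in some $S_X$, so $\zeta_1$ is interior to $S_X$. By continuity we may take $X>a$. Thus

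$$
\zeta_1\cosh X=\cosh\vartheta_1,\qquad|\operatorname{Re}\vartheta_1|<b<\tfrac12(X+a)
$$

for suitable $\vartheta_1\in\mathbb C$ and $b>0$. Fix $\delta$, an integer $m$ and $\epsilon\in(0,1)$ with

$$
\max\{0,2b-2a\}<\delta<X-a,\qquad m>\frac\delta a,\qquad\frac{\cosh(a+\delta)}{\cosh X}+\epsilon<1.\tag{15}
$$

Let $\eta_\infty:=1-\cosh a/\cosh X>0$ and define

$$
n=\Big\lfloor\frac{De^a}{2\rho_u\cosh X}\Big\rfloor,\quad n'=\Big\lfloor\frac{D\eta_\infty}{\rho_l}\Big\rfloor,\quad\alpha=\frac{n\rho_u}D,\quad\beta=\frac{n\rho_l}D,\quad\eta=\frac{n'\rho_l}D,\quad\chi=\frac{2\rho_l}D.
$$

Then $\gamma:=1-\alpha-\beta-\eta\ge0$. As $D\to\infty$,

$$
\alpha\to\frac{e^a}{2\cosh X},\qquad\beta\to\frac{e^{-a}}{2\cosh X},\qquad\eta\to\eta_\infty,\qquad\gamma,\chi\to0 .
$$

From now on $D$ is large. All estimates are uniform in the length $M\ge2$ used next.

*Step 2: The network.* Take two identical halves. Each half contains groups $U_0^\pm,\dots,U^\pm_{M-1}$ of $n$ agents, and groups $W_0,\dots,W_{mM}$ whose agents are labelled by $(i,j)\in\{1,\dots,n\}\times\{1,\dots,n'\}$. Two further groups $U_M^\pm$ of $n$ agents are shared by the halves. Each half has the following links.

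- For $\ell<M$ and each sign, $U_\ell^\pm$ is completely joined to $U_{\ell+1}^\pm$. On these links, $U_\ell^\pm$ receives with probability $\rho_u$ and $U_{\ell+1}^\pm$ with probability $\rho_l$.
- Agent $(i,j)$ of $W_k$ is joined to all agents $(i',j)$ of $W_{k+1}$. On these links, $W_{k+1}$ receives with probability $\rho_u$ and $W_k$ with probability $\rho_l$.
- For $\ell<M$, agent $(i,j)$ of $W_{m\ell}$ is joined to agent $i$ of $U_\ell^+$ and to agent $i$ of $U_\ell^-$, with probability $\rho_l$ in both directions.

All losses are independent. The graph is connected, and $N\lesssim D^2M$. Each expected in-degree divided by $D$ is at most $\alpha+\beta+\eta$, $\alpha+\beta+\chi$ or $2\beta$, so the network is $D$-admissible.

The matrix $P$ has two useful invariant subspaces. The first consists of the vectors equal to $\pm\xi_\ell$ on $U_\ell^\pm$ in both halves and zero on all $W_k$. On $(\xi_0,\dots,\xi_M)$, $P$ acts as the tridiagonal matrix $Q_1$ with first row $(\gamma+\beta,\alpha)$, interior rows $(\beta,\gamma,\alpha)$ and last row $(2\beta,1-2\beta)$.

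The second consists of the vectors that are constant on each $U_\ell:=U_\ell^+\cup U_\ell^-$ and each $W_k$, take opposite values in the two halves, and vanish on $U_M$. There $P$ acts as the substochastic matrix $Q_2$ of a Markov chain on the groups that is absorbed in $U_M$. Where the corresponding links exist, its transitions are

$$
U_\ell\xrightarrow{\alpha}U_{\ell+1},\quad U_\ell\xrightarrow{\beta}U_{\ell-1},\quad U_\ell\xrightarrow{\eta}W_{m\ell},\quad W_k\xrightarrow{\alpha}W_{k-1},\quad W_k\xrightarrow{\beta}W_{k+1},\quad W_{m\ell}\xrightarrow{\chi}U_\ell .
$$

Otherwise the chain stays in place. Define the transfer functions

$$
r_1:=\big[(\zeta I-Q_1)^{-1}\big]_{0,M},\qquad r_2:=\big[(\zeta I-Q_2)^{-1}\big]_{U_{M-1},U_0}.
$$

*Step 3: A consequence of consensus.* Suppose the network reaches mean-square consensus. In this step, all signal energies are summed over the initial states in the standard basis. They are finite and invariant under the symmetries of the network. Hence $\|\nu^i\|^2$ has a common value $v_0$ on the $4n$ agents of the groups $U_0$, and a common value $v_M$ on the $2n$ agents of $U_M$. Both are positive because $C\ne0$ and $0<\rho_l<1$.

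Take agents $i\in U_0^+$ and $i'\in U_0^-$ with a common neighbour in $W_0$. By (3) and the triangle inequality, $v_0\gtrsim D^{-2}\|y^i-y^{i'}\|^2$. Let $e$ equal $\pm1$ on $U_M^\pm$ and zero elsewhere, so that $(e_i-e_{i'})^\top R\,e=2r_1$. The equality case of Lemma 1 and the Cauchy–Schwarz inequality give

$$
\|y^i-y^{i'}\|^2\ge v_M\sum_{l\in U_M}\|(e_i-e_{i'})^\top Re_l\|^2\ge\frac{v_M}{2n}\|2r_1\|^2 .
$$

Thus $v_0\gtrsim D^{-3}\|r_1\|^2v_M$.

Similarly, an agent of $U_M$ has neighbours $j,j'$ in the groups $U_{M-1}$ of the two halves, so $v_M\gtrsim D^{-2}\|y^j-y^{j'}\|^2$. Using the vector that is $+1$ on $U_0$ in one half and $-1$ on $U_0$ in the other, we obtain $v_M\gtrsim D^{-3}\|r_2\|^2v_0$. Both norms are therefore finite, and

$$
\|r_1\|^2\|r_2\|^2\lesssim D^6.\tag{16}
$$

*Step 4: The response near $\omega_1$.* By the cofactor formula, $|r_1|=\alpha^M/|\det(\zeta I-Q_1)|$. The leading principal minors of $\zeta I-Q_1$ satisfy $d_0=1$, $d_1=\zeta-\gamma-\beta$ and

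$$
d_\ell=(\zeta-\gamma)d_{\ell-1}-\alpha\beta\,d_{\ell-2}\qquad(2\le\ell\le M).
$$

The determinant equals $(\zeta-1+2\beta)d_M-2\alpha\beta d_{M-1}$.

The characteristic roots of the recursion are $\sqrt{\alpha\beta}\,e^{\pm\vartheta}$, where $\cosh\vartheta=(\zeta-\gamma)/(2\sqrt{\alpha\beta})$. This quotient tends to $\zeta\cosh X$ as $D\to\infty$. Hence $|\operatorname{Re}\vartheta|\le b$ on a fixed interval around $\omega_1$, and there $|\det(\zeta I-Q_1)|\lesssim M(\sqrt{\alpha\beta}\,e^b)^M$. Since $\alpha/\sqrt{\alpha\beta}=e^a$,

$$
\|r_1\|^2\gtrsim M^{-2}e^{2(a-b)M}.\tag{17}
$$

*Step 5: The response near zero frequency.* The entries of $G:=(I-Q_2)^{-1}$ are the expected numbers of visits before absorption. Let $T:=G_{U_0,U_0}\ge1$, which is the largest entry of its column. The drift of a function is its expected increment in one step of the chain.

First take $F(U_\ell)=e^{\delta\ell}$ and $F(W_k)=\epsilon e^{\delta k/m}$. At $U_\ell$ with $0<\ell<M$, the drift divided by $F$ is at most

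$$
\alpha e^\delta+\beta e^{-\delta}+\gamma+\epsilon-1\ \longrightarrow\ \frac{\cosh(a+\delta)}{\cosh X}+\epsilon-1<0 .
$$

At $W_k$ with $k>0$, it is at most

$$
\alpha(e^{-\delta/m}-1)+\beta(e^{\delta/m}-1)+\frac\chi\epsilon\ \longrightarrow\ \frac{\cosh(a-\delta/m)-\cosh a}{\cosh X}<0 .
$$

At $U_0$ and $W_0$, the drift is at most $e^\delta$. Summing the drift from $U_0$ until absorption gives $e^{\delta M}-1\le e^\delta(T+G_{U_0,W_0})$. The identity $G=I+GQ_2$ implies $\chi G_{U_0,W_0}\le T$, and so

$$
T\gtrsim e^{\delta M}/D.\tag{18}
$$

By optional stopping for $F$, the chain started in $U_{M-1}$ is absorbed before reaching $\{U_0,W_0\}$ with probability at most $e^{-\delta}$. From $W_0$ it steps to $U_0$ with probability $\chi$. Therefore

$$
G_{U_{M-1},U_0}\ge\kappa T,\qquad\kappa:=(1-e^{-\delta})\chi\gtrsim1/D.\tag{19}
$$

Next take $V(U_0)=V(U_M)=0$, $V(W_k)=k+D/\rho_l$, and $V(U_\ell)=V(W_{m\ell})+2m/\eta_\infty$ for $0<\ell<M$. Its drift is at most

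- $m(\alpha-2\eta/\eta_\infty)$ at $U_\ell$ with $0<\ell<M$,
- $\beta-\alpha+2m\chi/\eta_\infty$ at $W_k$ with $k>0$, and
- $\beta-2$ at $W_0$.

All three are negative and bounded away from zero. From any state, the expected time to reach $\{U_0,U_M\}$ is thus $\lesssim M+D$. Splitting the path at its visits to $U_0$ bounds the largest row sum of $G$ by

$$
\|G\|_\infty\lesssim(M+D)\,T.\tag{20}
$$

Now expand $(\zeta I-Q_2)^{-1}=\sum_{j\ge0}(1-\zeta)^jG^{j+1}$. The entries in column $U_0$ of $G^{j+1}$ are at most $\|G\|_\infty^jT$. If $|1-\zeta|\,\|G\|_\infty\le\kappa/3$, the terms with $j\ge1$ contribute at most $\kappa T/2$, so $|r_2|\ge\kappa T/2$ by (19). Since $|1-\zeta(e^{\mathrm i\omega})|\lesssim|\omega|$ near zero, this holds on a frequency interval of length $\gtrsim\kappa/\|G\|_\infty$. With (18) to (20),

$$
\|r_2\|^2\gtrsim\frac{\kappa^3T^2}{\|G\|_\infty}\gtrsim\frac{e^{\delta M}}{D^4(M+D)}.\tag{21}
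$$

Combining (16), (17) and (21) yields

$$
e^{(\delta+2a-2b)M}\lesssim D^{10}M^2(M+D).
$$

The exponent is positive by (15). The inequality therefore fails for $M=\lceil c\ln D\rceil$ with a sufficiently large constant $c$, and this network does not reach mean-square consensus. ∎

*Remark.* For $g^*(\Omega)<g<g^*(S_a)$, the expected trajectories reach consensus on every admissible network, and the noise coefficient $1/D$ in (3) can be made arbitrarily small. Mean-square consensus nevertheless fails on networks of size polynomial in $D$. These networks belong to the loss model of [8] once its symmetry assumption is dropped.

### C. Robust Performance for Stable Agents

Step 5 relied on the integrator. Without it, the ellipse determines the threshold. Let $\gamma_i^2$ be the sum of $\|y^i\|^2$ over the $N$ experiments in which $x_0=0$ and one input $w^l$ receives a unit impulse. The squared $\mathcal H_2$-norm from $w$ to $y$ is $\sum_i\gamma_i^2$.

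**Theorem 7 ($\mathcal H_2$-Norm Bound).** *Let $A$ be Schur and $g<g^*(S_a)$. Then $J:=\big\langle\operatorname{dist}(\zeta(e^{\mathrm i\omega}),S_a)^{-2}\big\rangle$ is finite. Every $D$-admissible network with $D>8J$ is mean-square stable, i.e., $\mathbb E|x_k|^2\to0$ for $w=0$, and*

$$
\gamma_i^2\le\frac J{g^2\,(1-8J/D)}\qquad\text{for every agent }i.
$$

*If instead $g>g^*(S_a)$, then for all large $D$ some $D$-admissible network is not mean-square stable.*

*Proof.* The curve $\zeta(e^{\mathrm i\omega})$ avoids $S_a$, so $J<\infty$. The expected system is Schur, and Lemma 3 i) gives $\sum_l\|e_i^\top Re_l\|^2\le J$ for every $i$.

Let $Y_T:=\max_i\|y^i\|_T^2$ for finite $T$. By (3), $\|\nu^l\|_T^2\le4Y_T/D$, so (4) implies

$$
Y_T\le\max_i\|\bar y^i\|^2+\frac{8J}DY_T .
$$

Thus $\nu$ has finite energy, which proves stability. The same inequality holds when all energies are first summed over the impulse experiments. The transfer matrix from $w$ to $\bar y$ is $R/g$, so the first term is then at most $J/g^2$. Letting $T\to\infty$ gives the bound. The last claim follows from Corollary 4. ∎

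## V. Application Example

Consider a mass with friction $d\in(0,\frac12)$ that transmits a combination of its position and velocity:

$$
A=\begin{bmatrix}1&1\\0&1-d\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&2\end{bmatrix},\qquad h(z)=\frac{2z-1}{(z-1)(z-1+d)}.
$$

Assumption 1 holds with $h_0=1/d$. With $u=1-\cos\omega$, we have $\zeta=1-\lambda(\omega)/g$, where

$$
\lambda(\omega)=-\frac1{h(e^{\mathrm i\omega})}=\frac{u(2+2u-3d)-\mathrm i(2u+d)\sin\omega}{1+4u}.
$$

We compare the three critical gains for $d=0.01$ and probabilities in $[0.49,0.51]$, so that $\tau=0.02$.

For real $\kappa$, the Jury criterion shows that $A-\kappa BC$ is Schur exactly when $0<\kappa<(4-2d)/3$. Hence $g^*([-1,1])=(2-d)/3$.

The point $\zeta$ lies in $S_a$ exactly when

$$
g\ge\frac{u(2+2u-3d)}{2(1+4u)}+\frac{(2u+d)^2(2-u)}{2\tau^2(1+4u)(2+2u-3d)}.
$$

For the chosen numbers, the second term is minimized over $[0,1]$ at $u=0$, and the first exceeds $0.39$ for $u\ge1$. Thus $g^*(S_a)=d^2/(\tau^2(2-3d))$.

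Finally, $\lambda(0.04)\approx(1.572-0.462\,\mathrm i)\cdot10^{-3}$. For $g=\operatorname{Re}\lambda(0.04)$, the curve passes through $\zeta\approx0.294\,\mathrm i$, which lies in $\Omega$ by Lemma 2.

| Requirement on all admissible networks, $D$ large | Set | Critical gain |
|---|---|---|
| Mean-square consensus if $p^{ij}=p^{ji}$ | $[-1,1]$ | $\approx0.663$ |
| Consensus of the expected states | $S_a$ | $\approx0.127$ |
| Mean-square consensus | $\Omega$ | $<0.0016$ |

The last entry holds for every interval with $0<\rho_l<\rho_u\le1$, however narrow. Asymmetry thus reduces the admissible gain of this agent by a factor of more than $400$. The factor is unbounded as $d\to0$: since $\lambda(3d)=(9-3\mathrm i)d^2+O(d^3)$ and $1/3<1/\sqrt8$, we have $g^*(\Omega)\le9d^2+O(d^3)$, whereas $g^*([-1,1])\to2/3$.

## VI. Conclusions

For SISO agents with one integrator and Bernoulli loss with uncertain, direction-dependent probabilities, the set $\Omega$ gives the exact large-degree gain threshold for mean-square consensus on all connected undirected graphs. The eigenvalues of the expected Laplacian can overestimate this threshold considerably, and a guarantee for symmetric probabilities need not survive an arbitrarily small asymmetry. For stable agents, the eigenvalue ellipse gives the threshold and a per-agent $\mathcal H_2$ bound.

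The results do not decide the case $g=g^*(\Omega)$, and for a fixed $D$ the tests are only sufficient. Sufficient conditions for asymmetric loss with correlation in time, and the exact threshold for multivariable coupling, are not addressed here.
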